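# A SHORT PROOF OF UNIFORM COMPLETE CONVERGENCE FOR KERNEL ESTIMATES OF MULTIVARIATE DENSITIES AND REGRESSION CURVES

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\hat f_n$ and $\hat m_n$ be the kernel estimates of a density $f$ on $R^k$ and of a regression function $m(x)=E(Y\mid X=x)$, based on $n$ independent observations. Suppose that the bandwidths tend to zero with $nb_1^2(n)\cdots b_k^2(n)>n^\delta$ for some $\delta>0$. Suppose also that the weight function is bounded, integrates to one and satisfies a Riemann integrability condition, which holds whenever it is continuous on a box and zero elsewhere. A short proof is given that $\|\hat f_n-f\|_\infty\to0$ completely when $f$ is uniformly continuous. If in addition $Y$ is bounded and $mf$ is uniformly continuous, the same holds for $\hat m_n-m$ on any set where $f$ is bounded away from zero. This contains the theorems of Cheng and Taylor, without their moment and modulus of continuity conditions. The proof integrates one even moment over $R^k$, and it uses no grid, truncation or exponential inequality.

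*Key words and phrases:* Kernel estimate, local oscillation, uniform consistency, complete convergence.

## 1. Introduction

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed in $R^k\times R$, and let $X$ have density $f$. For bounded $Y$ put $m(x)=E(Y\mid X=x)$ and $h=mf$. When there is a joint density $f^*$, this is $h(x)=\int yf^*(x,y)\,dy$. Write $b=(b_1(n),\dots,b_k(n))$ for the vector of positive bandwidths and $B=b_1(n)\cdots b_k(n)$ for their product. Vectors are multiplied and divided coordinatewise, and $|u|=\max_j|u_j|$. The estimates of $f$ and $h$ with weight function $W$ are

$$
\hat f_n(x)=\frac1{nB}\sum_{i=1}^nW\Big(\frac{x-X_i}{b}\Big),\qquad
\hat h_n(x)=\frac1{nB}\sum_{i=1}^nY_i\,W\Big(\frac{x-X_i}{b}\Big).
\tag{1.1}
$$

The regression estimate of Nadaraya [11] and Watson [16] is $\hat m_n=\hat h_n/\hat f_n$, taken to be $0$ where $\hat f_n=0$.

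Cheng and Taylor [3] studied these estimates under the condition

**(B)** $\ b\to0$, and $nB^2>n^\delta$ for some $\delta>0$ and all large $n$.

They proved that $\|\hat f_n-f\|_\infty\to0$ completely when $f$ is uniformly continuous and has a moment of positive order, and $W$ is a density, continuous on its supporting box, whose modulus of continuity is small relative to the bandwidths. For $\hat h_n$ and $\hat m_n$ they worked with a compactly supported $f^*$ having a continuous marginal $f$, so that $Y$ and $f$ are bounded. Related results with a common bandwidth and weaker bandwidth conditions are due to Bertrand-Retali [1] and Devroye and Wagner [6] for densities, and to Devroye [5] for regression.

The contribution of this paper is a simpler proof of Theorems 1–3 of [3]. If $\hat h_n-E\hat h_n$ is large at a single point, then a slightly enlarged kernel sum is large on a whole box, whose volume is a fixed multiple of $B$. The integral over $R^k$ of an even power of that sum is therefore large. The expectation of this integral is easy to bound, and Markov's inequality finishes the proof.

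The ingredients are classical. Bounding a supremum by an integral, because a peak must have some width, is the method of Salem and Zygmund [14] for random trigonometric polynomials (see Kahane [10], Chapter 6). Enlarging a function by its local oscillation is a form of the bracketing of Blum [2] and DeHardt [4]. The moment bound is the even case of the Marcinkiewicz–Zygmund inequality, proved below by expansion as in Cantelli's proof of the strong law. I know of no earlier proof of these theorems that combines them in this way.

For $\eta>0$, define the local oscillation of $W$ by

$$
O_\eta(u)=\sup\{|W(s)-W(t)|:\ |s-u|<\eta,\ |t-u|<\eta\}.
$$

The sets $\{O_\eta>c\}$ are open, so $O_\eta$ is a Borel function. The only assumption on the weight function will be

**(W)** $\ W$ is a bounded, integrable Borel function, $\int W=1$, and $\int O_\eta\to0$ as $\eta\to0$.

Every weight function of [3] satisfies (W). Indeed, let $W$ be continuous on a closed bounded box and zero outside it. The functions $O_\eta$, $\eta\le1$, are then uniformly bounded, vanish outside one bounded set, and tend to zero off the boundary of the box. Bounded convergence gives $\int O_\eta\to0$.

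DEFINITION. A sequence $Z_n$ converges *completely* to zero if $\sum_nP[|Z_n|>\varepsilon]<\infty$ for every $\varepsilon>0$.

Where a supremum is involved, $P$ may be read as outer probability, since each such event is bounded below by enclosing it in a measurable one.

## 2. Main results

The first lemma controls the random part of the error and the second controls the bias. Both cover $\hat f_n$ as well, since it is $\hat h_n$ with $Y\equiv1$.

**LEMMA 1.** *If (W) and (B) hold and $f$ and $Y$ are bounded, then $\|\hat h_n-E\hat h_n\|_\infty\to0$ completely.*

PROOF. By scaling, assume $|Y|\le1$. Since $Y$ may be replaced by $-Y$, it suffices to show that $\sum_nP[A_n]<\infty$ for each $\varepsilon>0$, where

$$
A_n=[\,\hat h_n(z)-E\hat h_n(z)>3\varepsilon\ \text{ for some } z\in R^k\,].
$$

Write $U_i(x)=(x-X_i)/b$. For integrable $g\ge0$, a change of variables gives

$$
E\,g(U_1(x))\le B\|f\|_\infty\int g,\qquad \int E\,g(U_1(x))\,dx=B\int g .
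\tag{2.1}
$$

Fix $\eta>0$ with $\|f\|_\infty\int O_\eta\le\varepsilon$, and put

$$
\xi_i(x)=Y_iW(U_i(x))+O_\eta(U_i(x)),\qquad S(x)=\sum_{i=1}^n\big(\xi_i(x)-E\xi_i(x)\big).
$$

Note that $|\xi_i(x)|\le V(U_i(x))$, where $V=|W|+O_\eta$ is bounded and integrable.

*A peak has width.* If $|(x-z)/b|<\eta$, the definition of $O_\eta$ gives

$$
0\le\xi_i(x)-Y_iW(U_i(z))\le2\,O_\eta(U_i(x)).
$$

Apply the left inequality to $\xi_i(x)$, and the right one, with (2.1), to $E\xi_i(x)$. This yields $S(x)\ge nB\,(\hat h_n(z)-E\hat h_n(z)-2\varepsilon)$. Hence

$$
\text{on } A_n,\quad S>\varepsilon nB\ \text{ throughout a box of volume } (2\eta)^kB.
\tag{2.2}
$$

*The integrated moment is small.* Fix an integer $r>1/\delta$ and expand $E\,S(x)^{2r}$. A term in which some index occurs only once is zero. Every other term involves at most $r$ distinct indices, so there are at most $n^rr^{2r}$ of them. By Hölder's inequality, each is at most $E(\xi_1(x)-E\xi_1(x))^{2r}\le2^{2r}E\,\xi_1(x)^{2r}$. Integrating over $x$ with Tonelli's theorem and (2.1),

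$$
E\int S(x)^{2r}dx\le(2r)^{2r}\,n^rB\int V^{2r}.
\tag{2.3}
$$

By (2.2), $\int S^{2r}\ge(2\eta)^kB(\varepsilon nB)^{2r}$ on $A_n$. Markov's inequality and (2.3) now give

$$
P[A_n]\le\frac{(2r)^{2r}\,n^rB\int V^{2r}}{(2\eta)^kB\,(\varepsilon nB)^{2r}}=\frac{C}{(nB^2)^r},
$$

where $C$ does not depend on $n$. By (B) this is $O(n^{-r\delta})$, which is summable. ∎

**LEMMA 2.** *Let (W) hold, let $b\to0$, and let $Y$ and $h$ be bounded. If $D\subset R^k$ is a set for which*

$$
\omega(t)=\sup\{|h(x+u)-h(x)|:\ x\in D,\ |u|\le t\}\to0\quad\text{as } t\to0,
$$

*then $\sup_D|E\hat h_n-h|\to0$.*

PROOF. For $x\in D$,

$$
|E\hat h_n(x)-h(x)|=\Big|\int W(u)\,[h(x-bu)-h(x)]\,du\Big|\le\int|W(u)|\,\omega(|b|\,|u|)\,du .
$$

The last integral does not involve $x$, and it tends to zero by dominated convergence. ∎

The theorems are numbered as in [3].

**THEOREM 1.** *If (W) and (B) hold and $f$ is uniformly continuous on $R^k$, then $\|\hat f_n-f\|_\infty\to0$ completely.*

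PROOF. Choose $\rho>0$ such that $|f(x+u)-f(x)|\le1$ whenever $|u|\le\rho$. Then $(f(x)-1)(2\rho)^k\le\int f=1$, so $f$ is bounded. Apply Lemmas 1 and 2 with $Y\equiv1$ and $D=R^k$. ∎

**THEOREM 2.** *If (W) and (B) hold, $f$ and $Y$ are bounded, and $h$ is uniformly continuous on $R^k$, then $\|\hat h_n-h\|_\infty\to0$ completely.*

PROOF. If $|Y|\le M$, then $|h|\le Mf$ almost everywhere, so the continuous function $h$ is bounded. Apply Lemmas 1 and 2 with $D=R^k$. ∎

The corollaries of [3], which allow a jump at the edge of the support, follow in the same way.

**COROLLARY 1.** *Let (W) and (B) hold, and let $D$ be a compact subset of the interior of a closed bounded box $Q$. If $f$ is continuous on $Q$ and zero outside it, then $\sup_D|\hat f_n-f|\to0$ completely. If also $Y$ is bounded and $h$ is continuous on $Q$ and zero outside it, then $\sup_D|\hat h_n-h|\to0$ completely.*

PROOF. The functions concerned are bounded, and they are uniformly continuous on $Q$, which contains all points close enough to $D$. Thus Lemmas 1 and 2 apply. ∎

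**THEOREM 3.** *Let (W) and (B) hold, let $Y$ be bounded, and let $f$ and $h$ be uniformly continuous on $R^k$. If $\inf_Df=\mu>0$ on a set $D\subset R^k$, then, with $m=h/f$ on $D$, $\sup_D|\hat m_n-m|\to0$ completely.*

PROOF. Let $|Y|\le M$. By continuity $|h|\le Mf$ everywhere, so $|m|\le M$ on $D$. Let $0<\varepsilon\le\mu/2$. If $\|\hat f_n-f\|_\infty\le\varepsilon$ and $\|\hat h_n-h\|_\infty\le\varepsilon$, then on $D$ one has $\hat f_n\ge\mu/2$ and

$$
|\hat m_n-m|=\frac{|(\hat h_n-h)-m(\hat f_n-f)|}{\hat f_n}\le\frac{2(1+M)\,\varepsilon}{\mu}.
$$

By Theorems 1 and 2, the probabilities that either condition fails have a finite sum. ∎

## 3. Comparisons and admissible weight functions

The earlier proofs known to me follow four routes.

1. Cheng and Taylor [3] use a fine grid, a modulus of continuity between grid points, and a sub-Gaussian bound at each grid point. Unbounded support requires a moment condition and a further argument, for which they refer to [15].
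2. Parzen [13] uses Fourier inversion. Nadaraya [12] integrates by parts and applies an exponential bound for the empirical distribution function. These arguments are short, but they need $W$ to have an integrable Fourier transform or bounded variation, respectively. Neither property follows from the hypotheses of [3], so a further approximation of $W$ would be needed.
3. Devroye and Wagner [6] reach Riemann integrable weight functions by approximating them with step functions and bounding the empirical measure uniformly over rectangles. Wu and Wu [17] describe and extend this method.
4. Giné and Guillou [9] and Einmahl and Mason [7] obtain sharp rates, which are not sought here, from entropy conditions and Talagrand's inequality.

Lemma 1 makes no reduction to finitely many points and uses no uniform bound for an empirical process. Its only probabilistic estimate concerns one sum of independent variables at a fixed $x$. Unbounded support needs no separate treatment, because the second identity in (2.1) holds for every density.

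The third and fourth routes do allow smaller bandwidths than (B). The present argument gives their consistency range if the power $s^{2r}$ is replaced by an exponential. This refinement is not needed for the theorems of [3].

**PROPOSITION 1.** *All results of Section 2 remain true when (B) is replaced by the conditions $b\to0$ and $nB/\log n\to\infty$.*

PROOF. Only Lemma 1 has to be proved again, and (2.1) and (2.2) are unchanged. Put $L=\int V^2$ and $v(x)=E\,\xi_1(x)^2$. By (2.1), $v\le BL\|f\|_\infty$ and $\int v\le BL$. Fix $\lambda>0$ with $2\lambda\|V\|_\infty\le1$ and $2\lambda L\|f\|_\infty\le\varepsilon$. Set $t=\lambda\varepsilon nB$, so that $n\lambda^2v\le t/2$.

The function $\Phi(s)=e^s-1-s$ is nonnegative, and it is increasing for $s\ge0$. Since $e^s\le1+s+s^2$ for $|s|\le1$, and $e^a-1\le ae^a$,

$$
E\,\Phi(\lambda S(x))=E\,e^{\lambda S(x)}-1\le e^{n\lambda^2v(x)}-1\le n\lambda^2v(x)\,e^{t/2}.
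$$

Integration over $x$, Markov's inequality and (2.2) give

$$
(2\eta)^kB\,\Phi(t)\,P[A_n]\le n\lambda^2BL\,e^{t/2}.
$$

For $t\ge2$ one has $\Phi(t)\ge e^t/2$. Hence $P[A_n]=O(ne^{-t/2})$, which is summable because $t/\log n\to\infty$. ∎

For example, a common bandwidth of Epanechnikov's [8] optimal order $n^{-1/(k+4)}$ makes $nB^2$ of order $n^{(4-k)/(k+4)}$. It satisfies (B) only for $k\le3$, but it is covered by Proposition 1 in every dimension.

Finally, by dominated convergence, (W) holds for every bounded, integrable Borel function $W$ with integral one that is continuous almost everywhere and has $\int O_1<\infty$. This includes the uniform, Epanechnikov and Gaussian weight functions, as well as compactly supported continuous ones that change sign or have unbounded variation.
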